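# The Exact Exponential Cost of Simulation-Based Planning in MDPs and POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that has only a simulator must search over actions, average over random transitions and, under partial observability, infer the hidden state. Existing guarantees that are independent of the state space multiply these costs at each step of lookahead. We show that on the exponential scale they need not multiply. Consider an MDP with $A$ actions, horizon $H$ and an arbitrary state space. For every $\beta>A$, we estimate its optimal value to accuracy $\varepsilon$ with $\beta^H\,\mathrm{poly}(1/\varepsilon)$ simulator calls. This matches the exponential rate of the $A^H$ lower bound of Kearns, Mansour and Ng, which already holds for deterministic systems. For POMDPs we obtain the base $\max\{A,G\}$, where $\log G$ is the maximal leakage of the observation channel, and we prove a matching lower bound for every integer $G$. With finitely many observations, the optimal base is therefore $\max\{A,|\mathcal O|\}$, although the belief tree branches $A|\mathcal O|$ ways. The results require no mixing, observability or smoothness. They also determine the optimal exponent of $1/\varepsilon$ in discounted planning, to leading order as the discount factor tends to one.

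## 1 Introduction

Model-based reinforcement learning chooses actions by simulating a model forward from the current state or belief. When the state space is large or continuous, one wants a planner whose cost does not depend on it. Kearns, Mansour and Ng [15] showed that such planners exist. With $A$ actions and horizon $H$, their sparse sampling algorithm uses $(AH/\varepsilon)^{O(H)}$ simulator calls. Their lower bound is of order $A^H$ and comes from a deterministic tree with one rewarding leaf.

The gap between these bounds is the cost of randomness. One successor per action does not suffice, because a maximum of noisy estimates is biased. Two successors per action already raise the cost to $(2A)^H$. Optimistic planners have bounds that depend on the number of possible successors or on gaps in the instance [12, 22]. Beck, Jentzen, Kleinberg and Kruse [2] obtained a cost polynomial in $1/\varepsilon$ for general discounted MDPs by a multilevel method. Their exponent is not matched by a lower bound.

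Partial observability adds the cost of inference. The particle-belief guarantees of Lim et al. [18] use a tree whose width grows with the importance weights. Tan and Xu [23], whose work is our starting point, give an error decomposition for a pipeline of learning, particle filtering and tree search. With observations in $\mathbb R^{d_o}$, their depth-$d$ planner has error of order $N^{-1/(d\,d_o+2)}$ from $N$ simulations. Since $d$ must grow like $\log(1/\varepsilon)$, this bound requires a quasi-polynomial budget. They leave the optimal allocation of the budget open. This leads to the question

> *How many simulator calls does planning require, and must the costs of search, averaging and inference multiply?*

### 1.1 Our Contributions

We determine the exponential growth rate of the number of calls.

1. **Random transitions do not change the rate.** Every base $\beta>A$ is attainable in every MDP, with polynomial dependence on $1/\varepsilon$ (Theorem 1). To our knowledge, this is the first upper bound that matches the rate of the lower bound in [15].

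2. **Only the larger of search and inference matters.** Every base $\beta>\max\{A,G\}$ is attainable in POMDPs with leakage at most $G$, including those with continuous observations (Theorem 2).

3. **Matching lower bounds and discounted problems.** These bases are optimal, for integer $G$ in the POMDP case (Theorem 3). This gives the leading term of the optimal exponent for discounted planning (Corollary 4).

Section 2 defines the problem and Section 3 the planner. Section 4 states the guarantees and explains the argument. Complete proofs are in Appendix B.

## 2 Problem Formulation

All spaces are standard Borel. The action set $\mathcal A$ has $A\ge2$ elements.

**MDP model.** An MDP has layers $\mathcal X_0,\dots,\mathcal X_H$, kernels $P_a$ from each layer to the next, an initial state $x_0$, and a terminal return $R:\mathcal X_H\to[0,1]$. Its Bellman operator and optimal value are
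$$
\mathcal Tu=\max_{a\in\mathcal A}P_au,\qquad V^\star=\mathcal T^HR(x_0).
$$
A *call* draws from $P_a(x,\cdot)$ or evaluates $R(x)$.

**POMDP model.** The hidden state starts at $S_0\sim b_0$. For $t<H$, the agent chooses $A_t$ from $O_1,\dots,O_t$. Then
$$
S_{t+1}\sim P_{A_t}(S_t,\cdot),\qquad O_{t+1}\sim Z(\cdot\mid S_{t+1}),
$$
where $Z$ is a density with respect to a reference measure $do$. The optimal value $V^\star$ is the largest expectation of $R(S_H)\in[0,1]$. A call draws from $b_0$, $P_a(s,\cdot)$ or $Z(\cdot\mid s)$, or evaluates $Z(o\mid s)$ or $R(s)$. These are the operations used by particle-based planners.

In both models, per-step rewards are covered by storing their running total in the state. Observed rewards count as part of the observation.

**Leakage.** A POMDP has *leakage at most $G$* if there is a function $\bar Z$ with
$$
Z(o\mid s)\le\bar Z(o)\quad\text{for all }s,o,\qquad \int\bar Z(o)\,do\le G .
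$$
The logarithm of the least such $G$ is known as the maximal leakage [14]. For a finite observation space one may take $G=|\mathcal O|$. If $g_{\min}\le Z\le g_{\max}$, as in [23], one may take $G=g_{\max}/g_{\min}$.

**Accuracy.** A planner has *accuracy $\varepsilon$* if its output satisfies $\mathbb E(\widehat V-V^\star)^2\le\varepsilon^2$ on every instance. Action values are a special case, obtained by making all first actions copies of one. Acting greedily on estimated action values loses at most $2A\varepsilon$ in expectation per decision.

## 3 The Planning Algorithm

The planner has two parts. A particle construction turns a POMDP into an MDP. An improvement step turns any MDP planner with base $\beta>A$ into one with a smaller base. We start from multilevel Monte Carlo and apply the improvement step finitely many times.

**Particle beliefs of decreasing size.** Set
$$
J=8H^2(4+H\log A)^2/\varepsilon^2,\qquad J_t=\lceil JG^{H-t}\rceil. \tag{1}
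$$
The states of the *particle MDP* are beliefs, starting with $b_0$. From a belief $b$ at depth $t-1$, action $a$ leads to the following transition.

1. Draw $J_t$ independent particles from $bP_a$.
2. Generate an observation $o$ from one of them, chosen uniformly.
3. Weight each particle $s$ in proportion to $Z(o\mid s)$.

The terminal return of a belief $b$ is $b(R)$. Transitions are expensive near the root, where the search has few nodes, and cheap near the leaves.

**Estimators and admissible bases.** For a $[0,1]$-valued function $u$ and $p\ge3$, write $[u]_p\le L$ if we have a procedure with the following property. Given $x$ and $\delta>0$, it returns an estimate of $u(x)$ in $[0,1]$ with root mean square error at most $\delta$, and always costs at most $L\delta^{-p}$. For $\delta\ge1$ it returns zero at no cost. Different invocations use independent randomness.

Let $\sigma$ bound the cost of one transition in the layers under consideration. Call $\beta$ *admissible* if there are constants $C$ and $p\ge3$ such that
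$$
[\mathcal T^hu]_p\le C\beta^h\big([u]_p+\sigma\big) \tag{2}
$$
for all $h$, all $u$ and all MDPs with $A$ actions. The procedure on the left may use only the simulator and the procedure for $u$.

**Parameters.** Fix a target $\beta_0>A$. Choose $\rho>1$ and $\theta>0$ with
$$
\beta_1:=\frac{A\rho}{\rho-1}<\beta_0,\qquad \rho^{4\theta}\le\frac{\beta_0}{\beta_1},
$$
and put
$$
\lambda=4e^2A^{128/\theta},\qquad \zeta=\frac1{2048\lambda}.
$$
These numbers depend only on $A$ and $\beta_0$.

Suppose an *old planner* satisfies (2) with some $\beta\ge\beta_0$, $C$ and $p$. We process the horizon in blocks of $m$ steps, with
$$
K=\lceil\theta m\rceil,\qquad q=\frac{K\log\rho}{\log8},\qquad \xi=\frac1{(m+1)\lambda^2}.
$$
Thus $8^q=\rho^K$. We take $m$ large enough that $K\le2\theta m$ and $q\ge p$.

**Ladders.** A *ladder* for $u$ at scale $\Delta$ is a sequence of functions, called its rungs, such that pointwise
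$$
0\le u_1\le\dots\le u_K\le u,\qquad \frac1K\sum_{k=1}^K(u-u_k)^2\le\Delta^2. \tag{3}
$$
The top rung then satisfies $u-u_K\le\Delta$. We say that $u$ has *price $L$* if at every scale it has a ladder with
$$
[u_k]_p\le L\rho^k\Delta^{p-q}. \tag{4}
$$
For $\Delta\ge1$ the zero ladder suffices.

**One block of lookahead.** Given ladders for $u$, we build ladders for $\mathcal T^mu$. Fix $\Delta\le2$. Let $u^-$ and $u^+$ be the top rungs at scales $8\Delta$ and $\Delta/8$. Take the ladder at scale $\Delta$ and replace each rung by its maximum with $u^-$. The resulting $u_1,\dots,u_K$ satisfy (3), and also $u-u_k\le8\Delta$.

Number the layers of the block $0,\dots,m$ and put $v_{k,t}=\mathcal T^{m-t}u_k$. Define *penalties* and *prizes* by
$$
c_{k,t}(x,a)=\frac8\Delta\big(v_{k,t}(x)-P_av_{k,t+1}(x)\big)\ge0,\qquad
f_k=\operatorname{clip}_{[0,1]}\Big(\frac8\Delta(u^+-u_k)\Big). \tag{5}
$$
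Below, $\widehat c_{k,t}\ge0$ and $\widehat f_k\in[0,1]$ denote fresh bounded estimates with mean absolute error at most $\xi$. The old planner supplies the penalties. The following subroutine searches for paths with small penalty and large prize.

> **Algorithm 1.** $\mathrm{Probe}(x,t,k)$
>
> 1. If $t=m$, return $\exp\big(-\lambda(1-\widehat f_k(x))\big)$.
> 2. Independently for each $j\le k$ and $a\in\mathcal A$, draw $x'\sim P_a(x,\cdot)$ and set
> $$w_{j,a}=\exp\big(-\lambda\widehat c_{j,t}(x,a)\big)\,\mathrm{Probe}(x',t+1,j).$$
> 3. Return $\ \sum_a\prod_{j\le k}w_{j,a}\Big/\sum_a\prod_{j<k}w_{j,a}$.

The new ladder is
$$
u_k'=\max_{j\le k}\,(v_{j,0}+y_j),\qquad\text{where}\quad
y_k(x)=\frac\Delta8\Big(\mathbb E\,\mathrm{Probe}(x,0,k)-\frac2\lambda\Big)_+ . \tag{6}
$$
These functions are never tabulated. They are estimated recursively at the states where they are needed.

## 4 Error Analysis and Complexity Guarantee

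### 4.1 Main results

**Theorem 1 (MDPs).** *For every $A\ge2$ and $\beta>A$ there are constants $C$ and $p$ with the following property. For all $H\ge1$ and $\varepsilon\in(0,1)$, there is a planner of accuracy $\varepsilon$ for MDPs with $A$ actions and horizon $H$ that makes at most $C\beta^H\varepsilon^{-p}$ calls.*

**Theorem 2 (POMDPs).** *The same conclusion holds for POMDPs with leakage at most $G$ and every $\beta>\max\{A,G\}$. The constants depend only on $A$, $G$ and $\beta$.*

For the next two statements, let $B=A$ for MDPs. For POMDPs, let $G\ge1$ be an integer and let $B=\max\{A,G\}$.

**Theorem 3 (Lower bounds).** *For every $0<\beta<B$ there is $\varepsilon>0$ such that, for all large $H$, every planner of accuracy $\varepsilon$ makes at least $\beta^H$ calls in the worst case. For POMDPs this holds already with $G$ observations.*

The MDP part of Theorem 3 is due to [15]. Write $N(H,\varepsilon)$ for the least worst-case number of calls. The three theorems give
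$$
\lim_{\varepsilon\downarrow0}\ \liminf_{H\to\infty}N(H,\varepsilon)^{1/H}
=\lim_{\varepsilon\downarrow0}\ \limsup_{H\to\infty}N(H,\varepsilon)^{1/H}=B .
$$

For discounted problems with rewards in $[0,1]$, let $N_\gamma(\varepsilon)$ be the corresponding number of calls for the return $(1-\gamma)\sum_t\gamma^tr_t$. Define
$$
\alpha(\gamma)=\limsup_{\varepsilon\downarrow0}\frac{\log N_\gamma(\varepsilon)}{\log(1/\varepsilon)}.
$$

**Corollary 4 (Discounted planning).** *For every $\gamma\in(0,1)$, we have $\log B/\log(1/\gamma)\le\alpha(\gamma)<\infty$. Moreover,*
$$
\alpha(\gamma)=(1+o(1))\,\frac{\log B}{\log(1/\gamma)}\qquad\text{as }\gamma\uparrow1 .
$$

**Reading the bounds.** Search contributes the base $A$, inference contributes $G$, and averaging contributes only a subexponential factor. For example, with two actions and two observations the belief tree has $4^H$ leaves, but $2^{H+o(H)}$ calls suffice for any fixed accuracy.

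**Remark (Use in a learning pipeline).** The planner of [23] is called at a particle belief under a frozen model. Corollary 4 applies to that call, with the particle belief as $b_0$. It gives the optimal belief action values at a cost polynomial in $1/\varepsilon$, without observation binning or an oracle for the fully observed value function.

### 4.2 Understanding the improvement step

The core of Theorem 1 is the following statement.

**Proposition 5 (One block).** *If $u$ has price $L\ge2^q\sigma$, then $\mathcal T^mu$ has price*
$$
Q(m)\,\beta^m(1-\zeta)^{(q-p)/2}L,
$$
*where $Q$ is a polynomial depending only on $A$, $\beta_0$ and the constants of the old planner.*

The block costs about as much as the old planner, but it shrinks the scale of the ladder by the fixed factor $\sqrt{1-\zeta}$. Because $q$ is proportional to $m$, this small gain in accuracy is an exponential saving in cost. The base falls by a factor that does not depend on the old planner, so the step can be repeated.

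**Technical challenges.** The Bellman operator does not contract errors in the supremum norm, so the gain needs another source. Follow an optimal policy through the block. If the leaf errors vary noticeably along it, or if it pays noticeable penalties, the mean square in (3) decreases by itself. Otherwise this policy collects almost the whole prize at almost no penalty. Probe detects such a policy and recovers a fixed fraction of the error.

The second difficulty is that Probe needs penalties at all its nodes, and each penalty requires a run of the old planner. Computing them all from the top rung would cost more than the step saves. Probe therefore computes its level-$j$ penalties from rung $j$, which is geometrically cheaper for small $j$. In return, it gains only on average over the rungs. This is why (3) averages over $k$.

## 5 Discussion

The worst-case cost of simulation-based planning has the same exponential rate for stochastic and deterministic MDPs. Partial observability raises this rate only when the leakage exceeds the number of actions. Under the schedule (1), the costs of inference and search do not compound.

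**Limitations.** The results count calls and identify a rate. The constants $C$ and $p$ are very large when $\beta$ is close to $B$, so we do not propose the planner for practical use. The discounted exponent is determined only to leading order as $\gamma\uparrow1$. The POMDP lower bound is proved only for integer $G$. The exact exponent at a fixed discount factor, and a simple planner with the optimal rate, remain open.

## References

1. E. Bayraktar, I. Ekren, X. He and X. Zhang. Quantitative particle approximation for controlled nonlinear filtering. arXiv:2608.00686, 2026.
2. C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
3. D. Brown, J. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.
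4. S. Bubeck and R. Munos. Open loop optimistic planning. *COLT*, 2010.
5. T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
6. P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
7. O. Dobson, V. Jog and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.
8. E. Even-Dar, S. Kakade and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
9. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
10. D. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
11. N. Golowich, A. Moitra and D. Rohatgi. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.
12. J.-B. Grill, M. Valko and R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.
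13. J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
14. I. Issa, A. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 2020.
15. M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
16. M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
17. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
18. M. Lim, T. Becker, M. Kochenderfer, C. Tomlin and Z. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *Journal of Artificial Intelligence Research*, 2023.
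19. S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
20. D. Silver and J. Veness. Monte-Carlo planning in large POMDPs. *NeurIPS*, 2010.
21. Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
22. B. Szörényi, G. Kedenburg and R. Munos. Optimistic planning in Markov decision processes using a generative model. *NeurIPS*, 2014.
23. K. Tan and Z. Xu. From POMDP theory to deep RL with particle filters. arXiv:2610.27575, 2026.

## Appendix A Further Related Work

**Planning in MDPs.** Sharp rates were known for open-loop planning, where the comparison class consists of fixed action sequences [4]. Polynomial bounds were also known for entropy-regularized values [13]. For nested expectations of fixed depth, multilevel methods attain nearly the Monte Carlo rate, with constants that grow with the depth [21]. Our results concern that growth.

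**Planning in POMDPs.** POMCP [20] has an asymptotic guarantee. Applied to all history-dependent policies, the trajectory trees of [16] give a bound with base $A|\mathcal O|$. The particle-belief MDP with a fixed number of particles is analyzed in [18], and particle approximations of continuous-time control values in [1]. Quasi-polynomial planners exist for finite POMDPs with informative observations [7, 11].

**Origins of the techniques.** Lemma 6(b) is multilevel Monte Carlo [9], applied to Bellman equations in [2]. The product identity in Lemma 7 is the usual one for Bayesian mixtures [5]. Reward-weighted policy updates appear in [6], and the use of one online learner per state in [8]. Correcting a hindsight computation by an approximate value function is the idea of information relaxation [3], which [10] iterates for optimal stopping. The inference lower bound uses moment matching as in [17, 19].

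## Appendix B Detailed Error Analysis and Proofs

### B.1 Operations on estimators

Clipping an estimate to $[0,1]$ never increases its error, and we do so without comment.

**Lemma 6.** *Let $q\ge p\ge3$.*

*(a) If $F$ is 1-Lipschitz in each of its $n$ arguments and $F(g_1,\dots,g_n)$ takes values in $[0,1]$, then $[F(g_1,\dots,g_n)]_p\le n^p\sum_i[g_i]_p$.*

*(b) $[P_au]_p\le288\cdot4^p([u]_p+\sigma)$.*

*(c) For each $\Delta>0$ there is a function $\underline u$ with $0\le\underline u\le u\le\underline u+\Delta$ and $[\underline u]_p\le4^q[u]_q\Delta^{p-q}$.*

*Proof.* (a) Estimate each argument to accuracy $\delta/n$.

(b) Let $\delta<1$ and $n=\lceil\log_2(2/\delta)\rceil$. Let $Y_\ell$ be the estimator of $u$ at accuracy $2^{-\ell}$, with $Y_0=0$. For $1\le\ell\le n$, average $36\cdot6^{n-\ell}$ independent copies of $Y_\ell(x')-Y_{\ell-1}(x')$, where $x'\sim P_a(x,\cdot)$. Return the sum of these averages.

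The bias is at most $2^{-n}$. Each difference has second moment at most $9\cdot4^{-\ell}$, so the variance is at most
$$
\tfrac14\,4^{-n}\sum_{j\ge0}(2/3)^j=\tfrac34\,4^{-n}.
$$
The mean square error is therefore at most $\delta^2$. Since $2^p\ge8$, the cost is at most
$$
72([u]_p+\sigma)\sum_{\ell\le n}6^{n-\ell}2^{p\ell}\le288([u]_p+\sigma)(4/\delta)^p.
$$

(c) Let $Y$ be the estimator of $u$ at accuracy $\Delta/2$, and set $\underline u=(\mathbb EY-\Delta/2)_+$. The pointwise bounds follow from $|\mathbb EY-u|\le\Delta/2$.

For $\delta\ge2\Delta$, return an estimate of $u$ at accuracy $\delta/2$. It is within $\delta$ of $\underline u$ and costs at most $2^q[u]_q\Delta^{p-q}\delta^{-p}$.

For $\delta<2\Delta$, estimate $\mathbb EY$ by averaging $\lceil(\Delta/(2\delta))^2\rceil\le(2\Delta/\delta)^p$ copies of $Y$. Each copy costs at most $[u]_q(2/\Delta)^q$, which gives the claim. ∎

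Put $C_p=1+288\cdot4^pA^{p+1}$. Parts (a) and (b) give
$$
[\mathcal T^hu]_p+\sigma\le C_p^{\,h}\,([u]_p+\sigma). \tag{7}
$$
In particular, $C_3$ is admissible.

### B.2 What Probe certifies

Use the notation of (5), and let $v_t=\mathcal T^{m-t}u$. Fix a root $x$. Let $\mathbb E^\star$ denote expectation over a path $x_0=x,a_0,\dots,x_m$ on which each $a_t$ maximizes $P_av_{t+1}(x_t)$. Define
$$
\bar c_k=\mathbb E^\star\sum_{t<m}c_{k,t}(x_t,a_t),\qquad
\ell_k=\bar c_k+\mathbb E^\star\big(1-f_k(x_m)\big).
$$

**Lemma 7.** *Let $\Phi_k=\mathrm{Probe}(x,0,k)$. Then $0<\Phi_k\le1$, and for all $k,n\le K$,*
$$
\mathbb E\Phi_k\le\frac8\Delta\big(v_0(x)-v_{k,0}(x)\big)+\frac2\lambda, \tag{8}
$$
$$
\sum_{k\le n}\mathbb E\log\Phi_k\ge-m\log A-\lambda\sum_{k\le n}\ell_k-\frac n\lambda. \tag{9}
$$

*Proof.* At an internal node the output is $\sum_a\pi_k(a)w_{k,a}$, where $\pi_k(a)\propto\prod_{j<k}w_{j,a}$. By induction it lies in $(0,1]$. The distribution $\pi_k$ is independent of the weights $w_{k,a}$.

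*Upper bound.* Fix $k$. Write $\phi_t(x)=\mathbb E\,\mathrm{Probe}(x,t,k)$ and $g_t=\frac8\Delta(v_t-v_{k,t})\ge0$. We show by backward induction that
$$
\phi_t\le g_t+1/\lambda+(m-t+1)\lambda\xi .
$$
For $f\in[0,1]$ we have $e^{-\lambda(1-f)}\le f+1/\lambda$, because the left side is convex and the inequality holds at both endpoints. Also $f_k\le g_m$, since $u^+\le u$. This proves the case $t=m$.

For $t<m$, fix $x$ and $a$, and write $c=c_{k,t}(x,a)$. From $P_av_{t+1}\le v_t$ we get $P_ag_{t+1}\le g_t+c$. We also have $\mathbb Ee^{-\lambda\widehat c}\le e^{-\lambda c}+\lambda\xi$ and $\phi_{t+1}\le1$. Hence
$$
\mathbb Ew_{k,a}\le e^{-\lambda c}\big(g_t+c+1/\lambda\big)+(m-t+1)\lambda\xi .
$$
Since $e^{-\lambda c}(1+\lambda c)\le1$, the first term is at most $g_t+1/\lambda$. Independence gives $\phi_t\le\max_a\mathbb Ew_{k,a}$, which completes the induction. As $(m+1)\lambda\xi=1/\lambda$, we obtain (8).

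*Lower bound.* Within one execution of $\mathrm{Probe}(x,t,n)$, the number $\sum_a\pi_k(a)w_{k,a}$ has the law of $\mathrm{Probe}(x,t,k)$ for each $k\le n$. The product of these $n$ numbers telescopes to
$$
\frac1A\sum_a\prod_{k\le n}w_{k,a}.
$$
Let $\Lambda_t(x)=\sum_{k\le n}\mathbb E\log\mathrm{Probe}(x,t,k)$. Keeping one term of the sum over $a$ gives, for every action $a$,
$$
\Lambda_t(x)\ge-\log A-\lambda\sum_{k\le n}\big(c_{k,t}(x,a)+\xi\big)+P_a\Lambda_{t+1}(x).
$$
At the last layer, $\Lambda_m\ge-\lambda\sum_{k\le n}(1-f_k+\xi)$. Iterating along the optimal path proves (9). ∎

### B.3 Accuracy of the new ladder

**Lemma 8.** *The functions $u'_k$ in (6) form a ladder for $\mathcal T^mu$ at scale $\sqrt{1-\zeta}\,\Delta$.*

*Proof.* They are nonnegative and nondecreasing in $k$. By (8), $v_{k,0}+y_k\le v_0$, so they lie below $\mathcal T^mu$. It remains to bound the mean square.

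Fix a root $x$ and put
$$
e_k=\frac{(u-u_k)(x_m)}\Delta,\qquad d_k=\frac{v_0(x)-v_{k,0}(x)}\Delta,\qquad z_k=\frac{y_k(x)}\Delta\in[0,d_k].
$$
It suffices to prove that
$$
\frac1K\sum_k(d_k-z_k)^2\le1-\zeta. \tag{10}
$$

The penalties telescope in expectation, so $\Delta\bar c_k/8=v_{k,0}(x)-\mathbb E^\star u_k(x_m)$. Also $v_0(x)=\mathbb E^\star u(x_m)$. Therefore
$$
\mathbb E^\star e_k=d_k+\bar c_k/8 .
$$
In particular $0\le d_k\le8$, because $e_k\le8$. Expanding a square gives
$$
\mathbb E^\star e_k^2-d_k^2=\mathbb E^\star(e_k-d_k)^2+d_k\bar c_k/4\ \ge0. \tag{11}
$$
Let $D=\frac1K\sum_kd_k^2$. By (3), $\frac1K\sum_k\mathbb E^\star e_k^2\le1$, so $D\le1$. If $D\le1-\zeta$, then (10) holds. Assume from now on that $D>1-\zeta$. The quantities in (11) then sum to at most $\zeta K$.

*Step 1: many rungs have a large error.* By monotonicity of $\mathcal T$, the sequence $d_k$ is nonincreasing. Hence $\{k:d_k\ge1/2\}=\{1,\dots,n\}$ for some $n$. From $3/4\le D\le1/4+64n/K$ we get $n\ge K/128$.

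*Step 2: on these rungs the optimal path loses little.* If $f_k(x_m)<1$, then $u^+-u_k<\Delta/8$ at $x_m$. Since $u-u^+\le\Delta/8$, this forces $e_k<1/4$. So for $k\le n$,
$$
\mathbb E^\star(1-f_k)\le\mathbb P^\star\big(|e_k-d_k|\ge1/4\big)\le16\,\mathbb E^\star(e_k-d_k)^2 .
$$
For the same $k$, we have $\bar c_k\le2d_k\bar c_k$. Thus $\ell_k$ is at most $16$ times the quantity in (11), and
$$
\sum_{k\le n}\ell_k\le16\zeta K\le2048\zeta n=n/\lambda .
$$

*Step 3: Probe gains.* By (9) and $n\ge\theta m/128$,
$$
\frac1n\sum_{k\le n}\mathbb E\log\Phi_k\ge-\frac{128\log A}\theta-2=\log\frac4\lambda .
$$
Jensen's inequality gives $\frac1n\sum_{k\le n}\mathbb E\Phi_k\ge4/\lambda$. By (6), $\frac1n\sum_{k\le n}z_k\ge1/(4\lambda)$. Finally, $0\le z_k\le d_k$ implies $(d_k-z_k)^2\le d_k^2-d_kz_k$. Therefore
$$
\frac1K\sum_k(d_k-z_k)^2\le1-\frac nK\cdot\frac12\cdot\frac1{4\lambda}\le1-\frac1{1024\lambda}\le1-\zeta. \qquad\blacksquare
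$$

### B.4 Cost of the new ladder (Proposition 5)

In this proof, $\lesssim$ hides a polynomial in $m$ that depends only on $A$, $\beta_0$ and the constants of the old planner.

Fix $\Delta\le2$ and put $N=L\Delta^{-q}$. The assumption $L\ge2^q\sigma$ gives $\sigma\le N\min\{1,\Delta^p\}$. By (4), the identity $8^q=\rho^K$ and Lemma 6(a),
$$
[u^-]_p\le8^pN\Delta^p,\qquad [u^+]_p\le\rho^{2K}N\Delta^p,\qquad [u_k]_p\lesssim\rho^kN\Delta^p .
$$
The old planner and Lemma 6(b) then give
$$
[v_{k,t}]_p+[P_av_{k,t+1}]_p\lesssim\beta^{m-t}\rho^kN\Delta^p. \tag{12}
$$

To obtain $\widehat c_{k,t}$ and $\widehat f_k$, estimate each function in (5) to accuracy $\Delta\xi/16$. Take the positive part for the penalty and clip the prize. Both errors are at most $\xi$. Since $1/\xi=(m+1)\lambda^2$,
$$
\operatorname{cost}(\widehat c_{k,t})\lesssim\beta^{m-t}\rho^kN,\qquad \operatorname{cost}(\widehat f_k)\lesssim\rho^{2K}N .
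$$

Let $M_t$ be the supremum, over $x$ and $k\le K$, of $\rho^{-k}$ times the worst-case cost of $\mathrm{Probe}(x,t,k)$. Because $A\sum_{j\le k}\rho^j\le\beta_1\rho^k$, we have
$$
M_m\lesssim\rho^{2K}N,\qquad M_t\le\beta_1(M_{t+1}+E_t),\quad\text{with }E_t\lesssim\beta^{m-t}N .
$$
Here $E_t$ pays for a transition and a penalty. No hidden factor multiplies $M_{t+1}$. Our parameters satisfy $\beta_1\le\beta$ and $\rho^{2K}\le\rho^{4\theta m}\le(\beta/\beta_1)^m$. Hence
$$
M_0\le\beta_1^mM_m+\sum_{t<m}\beta_1^{t+1}E_t\lesssim\beta^mN .
$$

To estimate $y_k$ to accuracy $\delta\ge\Delta$, return zero. For $\delta<\Delta$, average $\lceil(\Delta/\delta)^2\rceil\le2(\Delta/\delta)^p$ runs of Probe and substitute in (6). This gives $[y_k]_p\lesssim\beta^m\rho^kN\Delta^p$.

Put $\Delta'=\sqrt{1-\zeta}\,\Delta$. By (12) and Lemma 6(a), applied with at most $2K$ arguments,
$$
[u'_k]_p\lesssim\beta^mL\rho^k\Delta^{p-q}=\beta^m(1-\zeta)^{(q-p)/2}L\,\rho^k(\Delta')^{p-q}.
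$$
By Lemma 8, the $u'_k$ form a ladder at scale $\Delta'$. Every scale $\Delta'<1$ arises from some $\Delta\le2$, and the zero ladder covers the other scales. ∎

### B.5 Proof of the MDP bound (Theorem 1)

Set
$$
\eta=\min\Big\{\log2,\ \frac{\zeta\theta\log\rho}{4\log8}\Big\}>0 .
$$
This number depends only on $A$ and $\beta_0$. We claim that if $\beta\ge\beta_0$ is admissible, then so is $\beta'=\beta e^{-\eta}$. Note that $\beta'\ge1$.

The definition of $q$ gives $(1-\zeta)^{q/2}\le e^{-2\eta m}$. We may therefore fix $m$ so large that the factor multiplying $L$ in Proposition 5 is at most $(\beta')^m$. This also fixes $K$ and $q$.

Suppose we are given a procedure for $u$ with exponent $q$. By Lemma 6(c), with all rungs equal, $u$ has price $L=4^q([u]_q+\sigma)$. This price is at least $2^q\sigma$. By repeated use of Proposition 5, $\mathcal T^{im}u$ has price $(\beta')^{im}L$ for every $i\ge0$.

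To estimate $\mathcal T^{im}u$ to accuracy $\delta$, estimate its top rung at scale $\delta/2$ to accuracy $\delta/2$. By (4),
$$
[\mathcal T^{im}u]_q\le2^q\rho^K(\beta')^{im}L .
$$
For a general horizon, handle the remaining steps, which number fewer than $m$, by (7) with exponent $q$. This costs a constant factor and proves (2) for $\beta'$ and $q$. The claim follows.

Start from the admissible base $C_3$. After finitely many applications of the claim, we reach an admissible base below $\beta_0$. Since $\beta_0>A$ was arbitrary, **every base greater than $A$ is admissible**. Theorem 1 is the case $u=R$ of (2), where $[R]_p\le1$ and $\sigma=1$. ∎

### B.6 Particle approximation (Theorem 2)

Let $W_t(\mu)$ be the optimal expected return when $S_t$ has law $\mu$ and $O_t$ has not yet been seen.

**Lemma 9.** *Let $k=H-t$, and let $\widehat\mu$ be the empirical measure of $n\ge G^k$ independent draws from $\mu$. Then*
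$$
\mathbb E\,|W_t(\widehat\mu)-W_t(\mu)|\le(4+k\log A)\sqrt{2G^k/n}.
$$

*Proof.* For $\mathbf o\in\mathcal O^k$ and a fixed action sequence $\mathbf a\in\mathcal A^k$, define
$$
F_{\mathbf o,\mathbf a}(s)=\mathbb E\Big[R(S_H)\prod_{i=1}^k\frac{Z(o_i\mid S_{t+i-1})}{\bar Z(o_i)}\ \Big|\ S_t=s,\ \text{actions }\mathbf a\Big]\in[0,1],
$$
with $0/0=0$. Let $\nu(d\mathbf o)=\prod_i\bar Z(o_i)\,do_i$, a measure of total mass at most $G^k$. A deterministic policy $\pi$ assigns an action sequence $\pi(\mathbf o)$ to each $\mathbf o$. Its expected return from $\mu$ is
$$
\int\mu(F_{\mathbf o,\pi(\mathbf o)})\,\nu(d\mathbf o)\le1. \tag{13}
$$

For any $[0,1]$-valued $F$ and any $r>0$, Bernstein's inequality gives, with probability at least $1-2e^{-r}$,
$$
|(\widehat\mu-\mu)F|\le\sqrt{\frac{2r\,\mu F}n}+\frac rn\le(1+r)\sqrt{\frac{\mu F+1/n}n}.
$$
Define
$$
U(\mathbf o)=\max_{\mathbf a}\frac{\big((\widehat\mu-\mu)F_{\mathbf o,\mathbf a}\big)^2}{\mu F_{\mathbf o,\mathbf a}+1/n}.
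$$
By a union bound, $\sqrt{nU(\mathbf o)}$ is stochastically dominated by $1+\log(2A^k)$ plus a standard exponential variable. Hence $\mathbb EU(\mathbf o)\le(4+k\log A)^2/n$.

By Cauchy–Schwarz and (13), simultaneously for all policies,
$$
\Big|\int(\widehat\mu-\mu)F_{\mathbf o,\pi(\mathbf o)}\,d\nu\Big|\le\Big(1+\frac{G^k}n\Big)^{1/2}\Big(\int U\,d\nu\Big)^{1/2}.
$$
Take the supremum over $\pi$, then take expectations and apply Jensen's inequality. ∎

*Proof of Theorem 2.* Let $V_t(b)$ be the optimal value from the posterior $b$ at time $t$. Then $V_H(b)=b(R)$ and $V_{t-1}(b)=\max_aW_t(bP_a)$.

Condition on the particles drawn in a transition of the particle MDP, and let $\widehat\mu$ be their empirical measure. The observation has the law induced by $\widehat\mu$, and the new state is the exact posterior of $\widehat\mu$. The conditional mean of $V_t$ at the new state is therefore $W_t(\widehat\mu)$.

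Lemma 9 and (1) now show that the Bellman operator of the particle MDP satisfies $|\mathcal TV_t-V_{t-1}|\le\varepsilon/(2H)$. This operator is nonexpansive in the supremum norm. Hence the value of the particle MDP is within $\varepsilon/2$ of $V^\star$.

It remains to count calls. A transition into depth $t$ uses at most $3J_t+1\le8JG^{H-t}$ calls. A terminal return uses at most $2J$.

Choose $\max\{A,G\}<\beta_2<\beta_3<\beta$. By Section B.5, (2) holds for $\beta_2$ with some $C$ and $p$. Fix $n$ such that $C\beta_2^n\le\beta_3^n$. Apply (2) to successive groups of $n$ layers, starting from the leaves; the last group may be shorter. Let $L_i$ be the resulting bound on $[\,\cdot\,]_p$ after $i$ groups. Then
$$
L_0\le2J,\qquad L_i\le\beta_3^n\big(L_{i-1}+8JG^{in}\big).
$$
Since $G\le\beta_3$, induction gives $L_i\le8(i+1)JG^n\beta_3^{in}$.

Take $i=\lceil H/n\rceil$ and accuracy $\varepsilon/2$. The total number of calls is $O(H^5\beta_3^H\varepsilon^{-p-2})$, which is $O(\beta^H\varepsilon^{-p-2})$. ∎

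### B.7 Lower bounds and discounting

*Proof of Theorem 3.* **Search.** Following [15], take a deterministic $A$-ary tree of depth $H$. Compare $R\equiv0$ with the instance in which one uniformly random leaf has return one. A planner with at most $A^H/2$ calls misses that leaf with probability at least $1/2$. Its two output laws are therefore within total variation distance $1/2$.

Thresholding the output at $1/2$ errs with probability at most $4\varepsilon^2$ under each hypothesis. Hence $8\varepsilon^2\ge1/2$. So any accuracy $\varepsilon<1/4$ requires more than $A^H/2$ calls. With a constant observation, this instance is also a POMDP of leakage one.

**Inference.** Let $G\ge2$ and $n=G^{H-1}$. The initial hidden state contains a uniform word $w\in\{1,\dots,G\}^{H-1}$ and a bit that equals one with probability $\vartheta_w$. The first $H-1$ observations spell out $w$, and later observations are constant. The last action guesses the bit, with any extra actions duplicating one guess. A correct guess has return one. Thus
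$$
V^\star=\frac1n\sum_w\psi(\vartheta_w),\qquad \psi(\vartheta)=\max\{\vartheta,1-\vartheta\}.
$$
Only calls to $b_0$ give information about $\vartheta$.

Fix $\ell\ge1$. There is a finite subset of $[0,1]$ on which $\psi$ agrees with no polynomial of degree at most $\ell$. By linear algebra, some signed measure on this set annihilates all such polynomials but not $\psi$. Its positive and negative parts have equal mass. Normalizing them gives probability measures $\nu_0$ and $\nu_1$ with the same first $\ell$ moments and with
$$
\kappa:=|\nu_0\psi-\nu_1\psi|>0 .
$$

Under hypothesis $i$, draw the $\vartheta_w$ independently from $\nu_i$. Suppose the planner makes $N\le\frac12n^{\ell/(\ell+1)}$ calls. Among $N$ draws from $b_0$, some word occurs more than $\ell$ times with probability at most $N^{\ell+1}/n^\ell\le1/4$. For every other sequence of words, the conditional law of the bits depends only on the first $\ell$ moments. The two output laws are therefore within total variation distance $1/4$, and the two errors of any test sum to at least $3/4$.

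Now threshold $\widehat V$ midway between $\nu_0\psi$ and $\nu_1\psi$. Under each hypothesis, $V^\star$ has variance at most $1/(16n)$. By Chebyshev's inequality, the test errs with probability at most
$$
\frac1{n\kappa^2}+\frac{16\varepsilon^2}{\kappa^2}.
$$
For $\varepsilon=\kappa/8$ and large $H$, the two errors sum to less than $3/4$, a contradiction. Hence more than $\frac12G^{(H-1)\ell/(\ell+1)}$ calls are needed. Given $\beta<G$, choose $\ell$ with $G^{\ell/(\ell+1)}>\beta$. ∎

*Proof of Corollary 4.* Truncating at $H=\lceil\log(2/\varepsilon)/\log(1/\gamma)\rceil$ changes the value by at most $\varepsilon/2$. Theorems 1 and 2 then give, for every $\beta>B$,
$$
\alpha(\gamma)\le p+\frac{\log\beta}{\log(1/\gamma)},
$$
where $p$ does not depend on $\gamma$. Multiply by $\log(1/\gamma)$, let $\gamma\uparrow1$, and then let $\beta\downarrow B$. This proves the upper bounds.

For the lower bound, fix $1<\beta<B$ and let $\varepsilon_0$ be the accuracy given by Theorem 3. In its hard instances, make the terminal states absorbing and pay their return at every step from time $H$ on. The discounted value is then $\gamma^HV^\star$.

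Given a small $\varepsilon$, take the largest $H$ with $\gamma^H\varepsilon_0\ge\varepsilon$. Then $N_\gamma(\varepsilon)\ge\beta^H$, so $\alpha(\gamma)\ge\log\beta/\log(1/\gamma)$. Let $\beta\uparrow B$. ∎
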